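\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{Threshold Policies in Infinite Horizon Impulsive Congestion Control:\\
an Exact Condition without Losses, and Concave Models with Poisson Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a sending rate that grows according to $\dot x=f(x)$ and is reduced to $j(x)$ by each congestion notification. Avrachenkov, Habachi, Piunovskiy and Zhang proved that a threshold policy is discount optimal when $f$ is constant, $j$ is linear, and the reward is an $\alpha$-fair utility with $1<\alpha<2$ minus a linear price. For the model without random losses, we find a necessary and sufficient condition on $f$, $j$ and the discount rate for a threshold policy to be optimal for every continuous, strictly unimodal reward. The threshold is then the unique root of an explicit equation. For $f(x)=ax^\gamma$ and $j(x)=bx$ the condition is $\gamma\le1$, and all $\alpha>0$ are covered. We also allow Poisson losses of constant intensity, each at least as severe as a notification. If the dynamics is concave, the reward is strictly concave and unimodal, and a drift condition holds near zero, then a threshold policy is optimal under the discounted criterion, and likewise under the average criterion.

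\medskip\noindent\textbf{Keywords:} impulsive control; threshold policy; discounted and average criteria; $\alpha$-fairness; random losses.
\end{abstract}

\section{Introduction}

A TCP source raises its sending rate until it detects congestion, and then cuts the rate by an amount fixed by the protocol. An active queue management scheme, such as RED \cite{FJ}, can choose the moments of these cuts but not their sizes. The simplest per-flow rule is to notify the source whenever its rate reaches a threshold. This paper asks when that rule is optimal.

Avrachenkov, Habachi, Piunovskiy and Zhang \cite{AHPZ} posed the question as an infinite horizon impulsive control problem. In their model $\dot x=ax^\gamma$ between notifications, a notification replaces $x$ by $bx$, and the reward rate is the $\alpha$-fair utility \cite{MW} minus a price $\lambda x$. We quote the arXiv version. Its Theorem 3 gives an average optimal threshold for $\gamma\in[0,1]$ and $\alpha\notin\{1,2-\gamma\}$, among policies that eventually keep the rate in a compact subset of $(0,\infty)$. Its Theorem 4 solves the harder discounted problem for $\gamma=0$ and $1<\alpha<2$.

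Later work added capacity constraints and an index policy under the average criterion \cite{APZ}, proved indexability of a discrete time model with multiplicative increase \cite{ABP}, and developed the general theory of deterministic impulsive control \cite{PPTZ,PZ}. For the average criterion, threshold optimality is known for integer-valued chains that move upwards by unit steps \cite[Proposition 1]{AGV}. A discount optimal policy must also act correctly from every initial state above the threshold. We know of no result that does this for the model of \cite{AHPZ} with $0<\gamma<1$, or with $\gamma=0$ and general $\alpha$ or random losses.

Several neighbouring problems have been solved. For $\gamma=1$ the logarithm of the rate is reduced by a fixed amount, as in inventory control with batch ordering \cite{V,Ch}. Threshold theorems for discounted two-action problems in discrete time are given in \cite{DS,NM}. One-dimensional impulsive problems in which the controller chooses the size of the jump are treated in \cite{Eg,CS}, and \cite{Bar} characterises the optimality of barriers in singular control of diffusions.

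We extend the two threshold theorems of \cite{AHPZ} as follows.

(a) Without random losses, we determine exactly which increase laws, decrease laws and discount rates make a threshold policy optimal for every continuous, strictly unimodal reward (Theorem \ref{thm:disc}(a,b)). This solves the discounted problem of \cite{AHPZ} for all $\gamma\le1$ and $\alpha>0$. Under the average criterion no such condition on the dynamics is needed (Theorem \ref{thm:av}(a)).

(b) We add losses that the controller does not cause, as in stochastic models of TCP \cite{AAB}. They arrive with constant intensity and reduce the rate at least as much as a notification does. For concave dynamics and a strictly concave unimodal reward, subject to a drift condition near zero, a threshold policy is optimal under each criterion (Theorems \ref{thm:av}(b) and \ref{thm:disc}(c)).

From \cite{AHPZ} we take the construction of the Bellman function by smooth fit, its division into three monotone parts, and the idea of truncating near zero. The reduction of a piecewise deterministic problem to deterministic ones, jump by jump, is classical \cite{CD,D}. The obstacle to using it here is that the value function oscillates, so concavity is lost after one step. We overcome this by iterating on the running maximum of the value function, which is concave.

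Section \ref{sec:prel} describes the model and constructs solutions of the Bellman equation. Section \ref{sec:app} states and proves the optimality theorems and specialises them to $\alpha$-fair congestion control. Section \ref{sec:con} concludes.

\section{Preliminary results}\label{sec:prel}

\subsection{The controlled process}

Let $X=(0,\infty)$. Throughout, $f:X\to X$ is continuous, and $j:X\to X$ is a $C^1$ bijection with $j'>0$ and $j(x)<x$. We write $jx$ for $j(x)$ and $j^n$ for the $n$th iterate; note that $j^nx\to0$. Between jumps $\dot x=f(x)$. A notification replaces $x$ by $jx$. Put
\[
s(x)=\int_1^x\frac{du}{f(u)},\qquad \beta(x)=\frac{f(x)j'(x)}{f(jx)}>0 .
\]
In the coordinate $s$ the state moves with unit speed, and $\beta$ is the slope of the decrease law. Integrals against $ds$ are integrals against $du/f(u)$.

Losses occur at the points of a Poisson process of intensity $\nu\ge0$, with independent identically distributed marks $\xi$. A loss replaces $x$ by $\ell(x,\xi)$, where $\ell$ is measurable and
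\begin{equation}\label{eq:severe}
0<\ell(x,\xi)\le jx .
\end{equation}
We call the model \emph{loss-free} if $\nu=0$. Set
\[
Ph(x)=\E\,h(\ell(x,\xi)),\qquad \A h=fh'+\nu(Ph-h),
\]
the last term being omitted if $\nu=0$. Fix any filtration with respect to which the losses form such a marked Poisson process.

\begin{definition}
A policy $\pi$ is a sequence of stopping times $0\le T_1\le T_2\le\dots\le\infty$ with $T_i\to\infty$, at which notifications are sent, such that the trajectory $x(t)$ does not explode. Simultaneous notifications act one after another, and after any loss occurring at that moment. For $\theta\in X$, the \emph{threshold policy} $\pi_\theta$ sends, whenever $x\ge\theta$, the least number of notifications that brings the state below $\theta$.
\end{definition}

\subsection{The optimal control problems and the Bellman equation}

The reward rate $c$ is always assumed \emph{unimodal}. By this we mean that it is continuous, strictly increasing on $(0,m]$ and strictly decreasing on $[m,\infty)$, for some $m\in X$. The average reward, and the discounted reward with rate $\rho>0$, are
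\[
J(x_0,\pi)=\liminf_{T\to\infty}\frac1T\,\E\int_0^Tc(x(t))\,dt,\qquad
J_\rho(x_0,\pi)=\E\int_0^\infty e^{-\rho t}c(x(t))\,dt .
\]
Both take values in $[-\infty,\infty)$. A policy is \emph{optimal} if it maximises the criterion for every $x_0\in X$.

We treat both criteria together, with $\rho=0$ standing for the average one. For a constant $g$ and a function $h$, put
\[
R=g+\rho h-c-\A h,\qquad D=h-h\circ j .
\]
The Bellman equation is $\min\{R,D\}=0$.

\begin{definition}
The triplet $(g,\theta,h)$ is \emph{canonical} if $h\in C^1(X)$ is bounded above, $Ph$ is locally bounded when $\nu>0$, and
\[
R\ge0\text{ and }D\ge0\text{ on }X,\qquad R=0\text{ on }(0,\theta],\qquad D=0\text{ on }[\theta,\infty).
\]
\end{definition}

The next lemma is a standard verification argument; compare \cite[Theorems 1 and 2]{AHPZ} and \cite{D}.

\begin{lemma}\label{lem:ver}
(a) Let $h$ be continuous, piecewise $C^1$ and bounded; if $\nu=0$, it need only be bounded below. Suppose $D\ge0$, and $R\ge0$ outside a finite set. Then every policy satisfies $J_\rho(x_0,\pi)\le h(x_0)+g/\rho$ if $\rho>0$, and $J(x_0,\pi)\le g$ if $\rho=0$.

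(b) If $(g,\theta,h)$ is canonical, then $J_\rho(x_0,\pi_\theta)\ge h(x_0)+g/\rho$ if $\rho>0$, and $J(x_0,\pi_\theta)\ge g$ if $\rho=0$.
\end{lemma}

\begin{proof}
Let $x_i$ be the state just before the $i$th notification. By the chain rule,
\begin{equation}\label{eq:mart}
M_T=e^{-\rho T}h(x(T))-h(x_0)+\int_0^Te^{-\rho t}(c-g+R)(x(t))\,dt+\sum_{T_i\le T}e^{-\rho T_i}D(x_i)
\end{equation}
is the compensated sum of the jumps of $e^{-\rho t}h(x(t))$ caused by losses. In case (a) it is a martingale with mean zero, and it vanishes if $\nu=0$. Hence
\[
\E\int_0^Te^{-\rho t}(c(x(t))-g)\,dt\le h(x_0)-e^{-\rho T}\inf h .
\]
In case (b), $P|h|$ is locally bounded, so $M$ is a local martingale. Under $\pi_\theta$ the terms with $R$ and $D$ vanish. Thus $M$ is bounded above on bounded time intervals, and is a submartingale by Fatou's lemma. The expectation above is therefore at least $h(x_0)-e^{-\rho T}\sup h$. Let $T\to\infty$, after dividing by $T$ if $\rho=0$.
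\end{proof}

We shall use the following conditions. The first and the third depend on $\rho\ge0$.

\begin{condition}\label{c:sigma}
The function $\sigma(x)=(1-\beta(x))e^{\rho s(jx)}$ is nonnegative and nondecreasing on $X$.
\end{condition}

\begin{condition}\label{c:conc}
The functions $f$, $j$ and $c$ are concave. If $\nu>0$, so is $\ell(\cdot,\xi)$ for every $\xi$.
\end{condition}

\begin{condition}\label{c:drift}
There is a nondecreasing $C^1$ function $\Phi\le0$ on $X$, with $P\Phi$ finite, such that $c-\rho\Phi+\A\Phi\ge c(m)$ for all sufficiently small $x$.
\end{condition}

A positive concave function $F$ on $X$ is nondecreasing, and $F(x)/x$ is nonincreasing. So Condition \ref{c:conc} gives $j'(x)\le jx/x<1$ and $f(x)/f(jx)\le x/jx$. Thus each of Conditions \ref{c:sigma} and \ref{c:conc} implies $\beta\le1$. Condition \ref{c:drift} is needed only when $\nu>0$. It limits the cost of the excursions towards zero that losses can cause.

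\subsection{The Bellman function without losses}\label{sec:det}

Let $\nu=0$ and $\rho\ge0$. The weighted mean reward over one cycle of $\pi_\theta$ is
\[
G(\theta)=\int_{j\theta}^\theta c\,e^{-\rho s}\,ds\bigg/\int_{j\theta}^\theta e^{-\rho s}\,ds .
\]
The \emph{threshold equation} is
\begin{equation}\label{eq:H}
H(\theta):=G(\theta)-c(\theta)-\beta(\theta)\bigl[G(\theta)-c(j\theta)\bigr]=0 .
\end{equation}
If $\theta\le m$, then $c(j\theta)<G(\theta)<c(\theta)$, so $H(\theta)<0$. Likewise $H(\theta)>0$ if $j\theta\ge m$. Hence a root exists, and every root satisfies $j\theta<m<\theta$.

Fix a root $\theta$, put $g=G(\theta)$, and define
\begin{equation}\label{eq:h}
h(x)=e^{\rho s(x)}\int_x^\theta(c-g)e^{-\rho s}\,ds\quad(x\le\theta),\qquad h(x)=h(jx)\quad(x>\theta).
\end{equation}
Write $p=fh'$ and $w=g+\rho h$. Then $h(\theta)=h(j\theta)=0$, and on $(0,\theta]$
\begin{equation}\label{eq:p}
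p=w-c,\qquad d\bigl(e^{-\rho s}p\bigr)=-e^{-\rho s}\,dc ,
\end{equation}
in the Stieltjes sense. Equation \eqref{eq:H} says that $p(\theta)=\beta(\theta)p(j\theta)$, that is, $h'(\theta-)=j'(\theta)h'(j\theta)$. Therefore $h\in C^1(X)$.

The numbers $p(\theta)=g-c(\theta)$ and $p(j\theta)=g-c(j\theta)$ have the same sign. Since $g>\min\{c(\theta),c(j\theta)\}$, both are positive. By \eqref{eq:p}, $e^{-\rho s}p$ strictly decreases on $(0,m]$ and strictly increases on $[m,\theta]$. Also $\int_{j\theta}^\theta p\,ds=0$. Hence there are points
\begin{equation}\label{eq:shape}
j\theta<y_1<m<y_2<\theta\quad\text{with}\quad p>0\text{ on }(0,y_1)\cup(y_2,\theta],\qquad p<0\text{ on }(y_1,y_2).
\end{equation}
In particular $w(y_i)=c(y_i)$. The maximum of $h$ on $X$ is $h(y_1)$, and its minimum on $[j\theta,\infty)$ is $h(y_2)$.

For a function $V$, let $\overline V(x)=\sup_{u\le x}V(u)$ be its running maximum. Thus $\overline h(x)=h(\min\{x,y_1\})$.

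\begin{proposition}\label{p:det}
Let $\nu=0$ and $\rho\ge0$, and assume Condition \ref{c:sigma} or Condition \ref{c:conc}. Then \eqref{eq:H} has exactly one root $\theta$, the triplet $(g,\theta,h)$ above is canonical, and $\pi_\theta$ is optimal. The value is $h+g/\rho$ if $\rho>0$, and $g$ if $\rho=0$. Under Condition \ref{c:conc}, $\overline h$ is concave.
\end{proposition}

\begin{proof}
Let $\theta$ be any root. By construction, $R=0$ on $(0,\theta]$ and $D=0$ on $[\theta,\infty)$. We first prove that $R>0$ on $(\theta,\infty)$ and $D\ge0$ on $(0,\theta]$.

\emph{Step 1: the part common to both conditions.}
For $x>\theta$, choose $n\ge1$ with $y=j^nx\in[j\theta,\theta)$. Then
\[
R(x)=w(y)-\beta_n(x)p(y)-c(x),\qquad \beta_n(x)=\prod_{i=0}^{n-1}\beta(j^ix)\in(0,1].
\]
If $y\in[y_1,y_2]$, then $p(y)\le0$, so $R(x)\ge w(y_2)-c(x)=c(y_2)-c(x)>0$. If $y\in[y_2,\theta)$, then $p(y)\ge0$, so $R(x)\ge w(y)-p(y)-c(x)=c(y)-c(x)>0$.

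By \eqref{eq:shape}, $D$ is positive on $(0,y_1]$ and decreasing on $[y_1,y_2]$. It remains to show:
\begin{itemize}
\item[(i)] $R(x)>0$ when $x>\theta$ and $y\in[j\theta,y_1)$;
\item[(ii)] $D\ge0$ on $[y_2,\theta]$.
\end{itemize}

\emph{Step 2: (i) and (ii) under Condition \ref{c:sigma}.}
On $[m,j^{-1}y_1]$ put
\[
Q(x)=c(jx)-c(x)+(1-\beta(x))p(jx).
\]
Then $Q(\theta)=H(\theta)=0$. Take $x<x'$ in this interval. Since $p(jx')\ge0$ and $c$ increases on $[jx,jx']$, Condition \ref{c:sigma} and \eqref{eq:p} give
\[
(1-\beta(x'))p(jx')\ \ge\ \sigma(x)e^{-\rho s(jx')}p(jx')\ \ge\ (1-\beta(x))\bigl[p(jx)-c(jx')+c(jx)\bigr].
\]
Therefore
\[
Q(x')-Q(x)\ge\beta(x)\bigl[c(jx')-c(jx)\bigr]+c(x)-c(x')>0,
\]
so $Q$ is strictly increasing.

In case (i), let $\tilde x=j^{n-1}x\in[\theta,x]$. As $\beta_n(x)\le\beta(\tilde x)$ and $p(y)>0$,
\[
R(x)\ge Q(\tilde x)+\bigl[c(\tilde x)-c(x)\bigr].
\]
Both terms are nonnegative, and they cannot both vanish since $x>\theta$.

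For (ii), \eqref{eq:p} gives $fD'-\rho D=Q\le0$ on $[y_2,\theta]$. So $e^{-\rho s}D$ is nonincreasing there, and it vanishes at $\theta$.

\emph{Step 3: (i) and (ii) under Condition \ref{c:conc}.}
The flow $\phi_t$ of $\dot x=f(x)$ exists for all $t\ge0$, because $f$ grows at most linearly. Its derivative
\[
\phi_t'(x)=\frac{f(\phi_t(x))}{f(x)}=\exp\int_0^tf'_+(\phi_u(x))\,du
\]
is nonincreasing in $x$, so $\phi_t$ is concave. Solving $fh'=w-c$ backwards from $y_1$, where $w(y_1)=c(y_1)$, we get
\[
\overline h(x)=h(y_1)+\int_0^\infty e^{-\rho t}\bigl[c(\min\{\phi_t(x),y_1\})-c(y_1)\bigr]dt .
\]
The function $c(\min\{\cdot,y_1\})$ is concave and nondecreasing, since $y_1<m$. Hence $\overline h$ is concave, and $h'$ is nonincreasing on $(0,y_1]$.

For $x>m$,
\[
\frac{g-c(x)}x=\frac{g-c(m)}x+\frac{c(m)-c(x)}{x-m}\Bigl(1-\frac mx\Bigr)
\]
is strictly increasing, because $g<c(m)$ and $c$ is concave. Moreover $x/f(x)$ is positive and nondecreasing. The function $q=(g-c)/f$ satisfies $q(\theta)=h'(\theta)>0$. It follows that
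\[
q>h'(\theta)\text{ on }(\theta,\infty),\qquad q\le h'(\theta)\text{ on }(m,\theta].
\]
In case (i), $h(x)=h(y)\ge0$ and
\[
h'(x)=(j^n)'(x)h'(y)\le j'(\theta)h'(j\theta)=h'(\theta).
\]
Thus $R(x)\ge f(x)[q(x)-h'(\theta)]>0$.

For (ii), let $x\in[y_2,\theta]$. Then $h(x)\le0$, so
\[
h'(x)\le q(x)\le h'(\theta)=j'(\theta)h'(j\theta)\le j'(x)h'(jx).
\]
Thus $D'\le0$ on $[y_2,\theta]$, and $D(\theta)=0$ gives (ii).

\emph{Step 4: optimality.}
The triplet is canonical, so Lemma \ref{lem:ver}(b) applies. Given $x_0$, take $0<\varepsilon\le\min\{x_0,jy_2\}$. Then $h(\varepsilon)\le h(jy_2)\le h(y_2)$. Hence $h_\varepsilon=\max\{h,h(\varepsilon)\}$ equals $h$ on $[\varepsilon,\infty)$ and is constant on $(0,\varepsilon]$. It is bounded below and satisfies $h_\varepsilon\circ j\le h_\varepsilon$. For $x<\varepsilon$, its residual $R$ is $w(\varepsilon)-c(x)\ge p(\varepsilon)>0$. Lemma \ref{lem:ver}(a), applied to $h_\varepsilon$, gives the matching upper bound.

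\emph{Step 5: uniqueness.}
Let $\theta_1<\theta_2$ be roots, and index the associated objects accordingly. If $\rho>0$, both $h_i+g_i/\rho$ equal the value function, so $R_1=R_2$. This is false on $(\theta_1,\theta_2]$. If $\rho=0$, then $g_1=g_2$, so $p_2-p_1=R_1$ on $(0,\theta_2]$. This gives the contradiction
\[
0=D_2(\theta_2)-D_1(\theta_2)=\int_{j\theta_2}^{\theta_2}R_1\,ds>0 .\qedhere
\]
\end{proof}

\subsection{The Bellman function with losses}

In this subsection $\nu>0$ and Condition \ref{c:conc} holds. Let $\mathcal U$ be the set of concave nondecreasing functions $U$ on $X$ that are bounded above and have $PU$ finite. For $U\in\mathcal U$, the function $PU$ is also concave, nondecreasing and bounded above.

Suppose $c$ is strictly concave on $[m,\infty)$, and let $g$ be a constant. Then
\[
\hat c=c-g+\nu PU
\]
is concave, strictly increasing on $(0,m]$, strictly concave on $[m,\infty)$, and tends to $-\infty$ at infinity. So it is unimodal, with peak at least $m$. Proposition \ref{p:det} therefore applies to the loss-free problem with reward $\hat c$ and discount rate $\rho+\nu$. We call it the \emph{auxiliary problem}.

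\begin{lemma}\label{lem:fix}
Let $V$ and $\theta$ be the value function and the threshold of the auxiliary problem. If $\overline V=U$, then $(g,\theta,V)$ is canonical for the problem with losses, reward $c$ and rate $\rho$.
\end{lemma}

\begin{proof}
The requirements on $D$ are the same in both problems. The function $U-V$ is nonnegative and bounded, and by \eqref{eq:shape} it vanishes on $(0,j\theta]$. So $PV$ is locally bounded, and by \eqref{eq:severe} $P(U-V)$ vanishes on $(0,\theta]$. Now
\[
R=\bigl[(\rho+\nu)V-\hat c-fV'\bigr]+\nu P(U-V).
\]
By Proposition \ref{p:det}, the bracket is nonnegative and vanishes on $(0,\theta]$.
\end{proof}

\begin{proposition}\label{p:loss}
Let $\nu>0$ and $\rho\ge0$. Assume Conditions \ref{c:conc} and \ref{c:drift}, and let $c$ be strictly concave. Then there are $g\in\mathbb R$ and $U\in\mathcal U$ such that the value function $h$ of the auxiliary problem satisfies $\overline h=U$, and its threshold $\theta$ has the following properties. The triplet $(g,\theta,h)$ is canonical and $\pi_\theta$ is optimal for the problem with losses. The value is $h+g/\rho$ if $\rho>0$, and $g$ if $\rho=0$.
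\end{proposition}

\begin{proof}
\emph{Step 1: truncated problems.}
Take $\varepsilon_n\downarrow0$ with $\varepsilon_n<m$. Let $c_n=c$ on $[\varepsilon_n,\infty)$, and continue it to $(0,\varepsilon_n)$ linearly, with slope $c'_+(\varepsilon_n)>0$. Then $c_n\ge c$ is concave, unimodal and bounded near zero. Let $\rho_n=\rho$ if $\rho>0$, and $\rho_n=1/n$ if $\rho=0$.

For bounded $U\in\mathcal U$, let $S_nU$ be the running maximum of the loss-free value function with reward $c_n+\nu PU$ and discount rate $\rho_n+\nu$. This value function is bounded, because the reward is bounded below the threshold. By Proposition \ref{p:det}, $S_nU$ is a bounded member of $\mathcal U$. Comparing rewards policy by policy gives
\[
\|S_nU-S_n\tilde U\|_\infty\le\frac{\nu}{\rho_n+\nu}\|U-\tilde U\|_\infty .
\]
The bounded members of $\mathcal U$ form a complete metric space, so $S_n$ has a fixed point. Write it as $U_n+g_n/\rho_n$, where $\max U_n=0$.

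Let $h_n$ and $\theta_n$ be the loss-free value function and threshold for the reward $\hat c_n=c_n-g_n+\nu PU_n$ and discount rate $\rho_n+\nu$. Then $\overline{h_n}=U_n$. By Lemma \ref{lem:fix}, $(g_n,\theta_n,h_n)$ is canonical for $c_n$ and $\rho_n$. Since $h_n$ is bounded and $c\le c_n$, Lemma \ref{lem:ver}(a) gives, for the reward $c$ and every policy,
\begin{equation}\label{eq:upper}
J_{\rho_n}(x_0,\pi)\le h_n(x_0)+g_n/\rho_n .
\end{equation}
Let $z_n$ be the point $y_1$ of \eqref{eq:shape} for $h_n$. There $h_n=h_n'=0$, so $\hat c_n(z_n)=0$. Therefore
\begin{equation}\label{eq:gn}
g_n\le c_n(z_n)\le c(m),\qquad jm<j\theta_n<z_n .
\end{equation}

\emph{Step 2: bounds uniform in $n$.}
The increasing function $\psi=e^{(\nu+1)s}$ satisfies $\A\psi\ge\psi>0$. Fix $z\in X$. By Condition \ref{c:drift}, for $K$ large enough the function $\Phi_z=\Phi+K(\psi-\psi(z))$ satisfies
\[
\Phi_z\le0,\qquad c-\rho\Phi_z+\A\Phi_z\ge c(m)\qquad\text{on }(0,z].
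\]
These inequalities remain true with $c_n,\rho_n$ in place of $c,\rho$.

Let $x\le y\le z$. Start the process at $x$, send no notifications, and let $\tau\le\infty$ be the time at which it reaches $y$. Apply \eqref{eq:mart}, stopped at $\tau$, with reward $c_n$, rate $\rho_n$, function $\Phi_z$ and constant $c(m)$. Here $R\le0$, so the local martingale is bounded above and is a submartingale. We obtain
\[
\E\int_0^\tau e^{-\rho_nt}\bigl(c_n(x(t))-c(m)\bigr)dt\ge\Phi_z(x).
\]
Apply \eqref{eq:mart} again, now with the bounded function $h_n$ and the constant $g_n$, for which $R\ge0$. Together with the last inequality, this gives
\begin{equation}\label{eq:comp}
h_n(x)\ge\Phi_z(x)+(c(m)-g_n)\,\E\int_0^\tau e^{-\rho_nt}dt+h_n(y)\,\E e^{-\rho_n\tau}.
\end{equation}

First take $x=jm$ and $y=z=m$. We have $h_n(jm)\le h_n(m)\le0$ and $\tau\ge s(m)-s(jm)$, so
\[
(c(m)-g_n)\int_0^{s(m)-s(jm)}e^{-\rho_nt}dt\le-\Phi_m(jm).
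\]
Thus $(g_n)$ is bounded. Since $c(x)\to-\infty$ as $x\to\infty$, \eqref{eq:gn} shows that $z^*=\sup_nz_n$ is finite and that $\theta_n\in[m,j^{-1}z^*]$.

Next take $y=z_n$ and $z=z^*$ in \eqref{eq:comp}. This gives $U_n=h_n\ge\Phi_{z^*}$ on $(0,z_n]$, while $U_n=0$ on $[z_n,\infty)$. Hence, with a constant $C$ independent of $n$,
\begin{equation}\label{eq:dom}
\Phi-C\le U_n\le0\quad\text{on }X .
\end{equation}

\emph{Step 3: passage to the limit.}
The functions $U_n$ are concave and locally uniformly bounded. Along a subsequence, $g_n\to g$, $\theta_n\to\theta$, and $U_n\to U$ locally uniformly. By \eqref{eq:dom} and dominated convergence, $U\in\mathcal U$ and $PU_n\to PU$ pointwise. By concavity this convergence is locally uniform. Thus $\hat c_n\to\hat c=c-g+\nu PU$ locally uniformly, and $\rho_n+\nu\to\rho+\nu>0$.

Equation \eqref{eq:H} passes to the limit, so $\theta$ is the threshold of the auxiliary problem for $\hat c$. By the explicit formula in Proposition \ref{p:det}, $h_n$ converges locally uniformly to the value function $h$ of that problem. All these functions increase on $(0,jm]$, so their running maxima converge too. Hence $\overline h=U$, and $(g,\theta,h)$ is canonical by Lemma \ref{lem:fix}.

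Lemma \ref{lem:ver}(b) gives the required lower bound for $\pi_\theta$. If $\rho>0$, the matching upper bound is the limit of \eqref{eq:upper}. If $\rho=0$, use the identity
\[
\rho_nJ_{\rho_n}(x_0,\pi)=\rho_n^2\int_0^\infty e^{-\rho_nT}\Bigl(\E\int_0^Tc(x(t))\,dt\Bigr)dT ,
\]
which follows from Tonelli's theorem applied to $c(m)-c$. It implies $J(x_0,\pi)\le\liminf_n\rho_nJ_{\rho_n}(x_0,\pi)$. By \eqref{eq:upper}, this is at most $g$.
\end{proof}

\section{Threshold optimality and Internet congestion control}\label{sec:app}

In the network model of \cite{AHPZ}, each link has a price, and each connection pays for its rate the sum $\lambda$ of the prices along its route. The objective is the sum of the rewards of the connections, so it is enough to optimise each one separately. We call the following data for one connection the \emph{$\alpha$-fair model}:
\begin{equation}\label{eq:model}
f(x)=ax^\gamma,\qquad jx=bx,\qquad c(x)=\frac{x^{1-\alpha}}{1-\alpha}-\lambda x,\qquad \ell(x,\xi)=\xi x .
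\end{equation}
Here $a,\alpha,\lambda>0$ and $0<b<1$, and the utility is $\ln x$ if $\alpha=1$. The loss factor $\xi$ takes values in $[b_0,b]$ for some $b_0>0$. The choice $\xi\equiv b$ describes a source that cannot tell a random loss from a notification.

The reward in \eqref{eq:model} is strictly concave and unimodal, and $\beta\equiv b^{1-\gamma}$. So Condition \ref{c:sigma} holds exactly when $\gamma\le1$, and Condition \ref{c:conc} holds exactly when $0\le\gamma\le1$.

To check Condition \ref{c:drift}, take $\kappa>0$ with $\kappa\ge\alpha-1$, and $\Phi(x)=-Kx^{-\kappa}$. Then $x^\kappa c(x)$ is bounded below near zero, and
\[
-\rho\Phi+\A\Phi=Kx^{-\kappa}\bigl[\rho+a\kappa x^{\gamma-1}-\nu(\E\xi^{-\kappa}-1)\bigr].
\]
Taking $K$ large, we see that Condition \ref{c:drift} always holds if $\gamma<1$. It holds for $\gamma=1$ provided that
\begin{equation}\label{eq:mimd}
\rho+a\kappa>\nu(\E\xi^{-\kappa}-1)\quad\text{for some }\kappa>0\text{ with }\kappa\ge\alpha-1 .
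\end{equation}

Finally, we put the threshold equation in explicit form. For $u\in[b\theta,\theta]$ let
\[
F_\theta(u)=\int_{b\theta}^ue^{-\rho s}ds\bigg/\int_{b\theta}^\theta e^{-\rho s}ds,\qquad
\chi_\theta=F_\theta+b^{1-\gamma}(1-F_\theta)>0 .
\]
Integration by parts gives $G(\theta)-c(\theta)=-\int F_\theta\,dc$ and $G(\theta)-c(b\theta)=\int(1-F_\theta)\,dc$, with both integrals over $[b\theta,\theta]$. Thus $H(\theta)=-\int\chi_\theta\,dc$, and \eqref{eq:H} becomes
\begin{equation}\label{eq:index}
\lambda=\Lambda_\rho(\theta):=\int_{b\theta}^\theta u^{-\alpha}\chi_\theta(u)\,du\bigg/\int_{b\theta}^\theta\chi_\theta(u)\,du .
\end{equation}

\subsection{Solving the average problem}

\begin{theorem}\label{thm:av}
Let $\rho=0$ and let $c$ be unimodal.

(a) Let $\nu=0$. Then $G$ attains its maximum at a root $\theta$ of \eqref{eq:H}, and $\pi_\theta$ is average optimal, with value $G(\theta)$. Under Condition \ref{c:sigma} or Condition \ref{c:conc}, the root is unique and belongs to a canonical triplet.

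(b) Let $\nu>0$. Assume Conditions \ref{c:conc} and \ref{c:drift}, and let $c$ be strictly concave. Then there is a canonical triplet $(g,\theta,h)$ such that $\pi_\theta$ is average optimal, with value $g$.
\end{theorem}

\begin{proof}
Part (b) and the last sentence of (a) follow from Propositions \ref{p:loss} and \ref{p:det}. For the rest of (a), differentiation gives
\[
f(\theta)G'(\theta)=-\frac{H(\theta)}{s(\theta)-s(j\theta)} .
\]
So $G$ increases on $(0,m]$, decreases on $[j^{-1}m,\infty)$, and attains its maximum $g$ at a root $\theta$. The trajectory of $\pi_\theta$ is eventually periodic, with mean reward $g$.

For the upper bound, put $h(x)=\int_x^\theta(c-g)\,ds$ for \emph{all} $x\in X$. Then
\[
R\equiv0,\qquad D(x)=\bigl(s(x)-s(jx)\bigr)\bigl(g-G(x)\bigr)\ge0 .
\]
By \eqref{eq:shape} and the monotonicity of $c$ beyond $m$, this $h$ increases on $(0,y_1]$ and on $[y_2,\infty)$, and decreases in between. The truncation in Step 4 of the proof of Proposition \ref{p:det} applies to it, and gives $J(x_0,\pi)\le g$ for every policy.
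\end{proof}

\begin{corollary}\label{cor:av}
In the loss-free $\alpha$-fair model, for every real $\gamma$ and every $\alpha>0$, the policy $\pi_\theta$ with
\[
\theta^\alpha=\frac1\lambda\int_b^1t^{1-\gamma-\alpha}dt\bigg/\int_b^1t^{1-\gamma}dt
\]
is average optimal. With losses, a threshold policy is average optimal if $0\le\gamma<1$, and also if $\gamma=1$ and \eqref{eq:mimd} holds with $\rho=0$.
\end{corollary}

\begin{proof}
For $\rho=0$ we have $\chi_\theta(u)=(u/\theta)^{1-\gamma}$, so the displayed $\theta$ is the only root of \eqref{eq:index}. Apply Theorem \ref{thm:av}.
\end{proof}

This formula agrees with \cite[Theorem 3]{AHPZ} on the range considered there.

\subsection{Solving the discounted problem}

The following theorem is our main result.

\begin{theorem}\label{thm:disc}
Let $\rho>0$.

(a) Let $\nu=0$ and assume Condition \ref{c:sigma}. Then, for every unimodal reward, equation \eqref{eq:H} has a unique root $\theta$, and $\pi_\theta$ is optimal. The value function is $h+G(\theta)/\rho$, with $h$ given by \eqref{eq:h}.

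(b) Let $\nu=0$ and suppose that Condition \ref{c:sigma} fails. Then there is a unimodal reward for which no threshold policy is optimal.

(c) Let $c$ be unimodal and assume Condition \ref{c:conc}. If $\nu=0$, the conclusion of (a) holds for this $c$. If $\nu>0$, $c$ is strictly concave and Condition \ref{c:drift} holds, then some threshold policy $\pi_\theta$ is optimal and has finite value. Its threshold can be taken no smaller than the loss-free threshold for the reward $c$ and the discount rate $\rho+\nu$.
\end{theorem}

Before the proof, we record what this gives for the model \eqref{eq:model}.

\begin{corollary}\label{cor:disc}
Consider the $\alpha$-fair model with any $\alpha>0$ and $\rho>0$.

(a) If $\nu=0$ and $\gamma\le1$, then \eqref{eq:index} has a unique root $\theta$, and $\pi_\theta$ is optimal.

(b) If $\nu>0$ and $0\le\gamma\le1$, then a threshold policy is optimal. Its value is finite, except when $\gamma=1$, $\alpha>1$ and $\rho+a(\alpha-1)\le\nu(\E\xi^{1-\alpha}-1)$. In that case every policy has value $-\infty$.
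\end{corollary}

\begin{proof}
Only the case $\gamma=1$ of (b) needs comment. If $\alpha\le1$, then \eqref{eq:mimd} holds for small $\kappa$. If $\alpha>1$, it holds with $\kappa=\alpha-1$ outside the exceptional case. In that case, $x(t)$ is at most $x_0e^{at}$ times the product of the loss factors up to time $t$. So $\E\,x(t)^{1-\alpha}\ge x_0^{1-\alpha}e^{\rho t}$ under every policy, and $J_\rho=-\infty$.
\end{proof}

Theorem 4 of \cite{AHPZ} is the case $\gamma=0$, $1<\alpha<2$ of Corollary \ref{cor:disc}(a). For $\gamma=1$ we have $\chi_\theta\equiv1$, so the loss-free threshold does not depend on $\rho$ and is given by Corollary \ref{cor:av}.

For $\gamma\le1$, the continuous function $\Lambda_\rho$ takes each positive value exactly once, and it lies between $\theta^{-\alpha}$ and $(b\theta)^{-\alpha}$. It is therefore strictly decreasing. It is the discounted counterpart of the index in \cite{APZ}.

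\begin{proof}[Proof of Theorem \ref{thm:disc}]
(a) This follows from Proposition \ref{p:det}.

(b) We first construct a reward and a smooth-fit solution that violates $R\ge0$ above its threshold. We then make the violation so small that no other threshold can profit from it.

\emph{Step 1: a smooth-fit solution with a negative residual.}
At least one of the following cases occurs.

\emph{Case A: $\sigma$ is not nondecreasing.} Take an interval on which $\sigma$ is smaller at the right end than at the left end, and subdivide it finely. Since $x-jx$ is bounded away from zero on compact sets, we find $\theta<x^*$ with $jx^*<\theta$ and $\sigma(x^*)<\sigma(\theta)$. Put $m_0=jx^*$.

\emph{Case B: $\sigma(x^*)<0$ for some $x^*$.} Put $\theta=jx^*$ and take any $m_0\in(j\theta,\theta)$.

In both cases $j\theta<m_0<\theta$. Choose $m\in(m_0,\theta)$ and $\varepsilon\in(0,1/m_0)$, and let
\[
v(x)=\beta(x)e^{\rho(s(jx)-s(x))}(1-\varepsilon\,jx)>0\qquad(0<x\le\theta).
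\]
For $N\ge0$, define a continuous function $\omega$ on $(0,\theta]$ by
\[
\omega(x)=1-\varepsilon x\ \text{ on }(0,m_0],\qquad
\omega(x)=\min_{[x,\theta]}v-N(\theta-x)\ \text{ on }[m,\theta],
\]
and by linear interpolation on $[m_0,m]$. Put $p=e^{\rho s}\omega$.

The integral $\int_{j\theta}^\theta p\,ds$ is positive at $N=0$ and is affine in $N$ with negative slope. Fix the value $N>0$ at which it vanishes. Then $\omega$ takes negative values, which forces $\omega(m)<0$. So $\omega$ strictly decreases on $(0,m]$ and strictly increases on $[m,\theta]$. Define
\[
\begin{aligned}
h(x)&=-\int_x^\theta p\,ds, & c(x)&=\rho h(x)-p(x) &&(x\le\theta),\\
h(x)&=h(jx), & c(x)&=c(\theta)-\varepsilon(x-\theta) &&(x>\theta).
\end{aligned}
\]
On $(0,\theta]$ we have $dc=-e^{\rho s}d\omega$, so $c$ is unimodal with peak $m$. Also $h(j\theta)=h(\theta)=0$ and $p(\theta)=\beta(\theta)p(j\theta)$, so $h\in C^1(X)$. With $g=0$, we have $R=0$ on $(0,\theta]$ and $D=0$ on $[\theta,\infty)$.

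Let $y_1\in(m_0,m)$ be the first zero of $\omega$. On $(0,y_1]$ the function $h$ strictly increases, so $D>0$. On $[y_1,\theta)$ we have $fD'=e^{\rho s}(\omega-v)<0$. Hence
\begin{equation}\label{eq:Dpos}
D>0\quad\text{on }(0,\theta).
\end{equation}

For $x\in[\theta,j^{-1}\theta]$,
\[
R(x)=c(jx)-c(x)+\sigma(x)\omega(jx).
\]
In Case A, $c(jx^*)-c(j\theta)=\varepsilon\int_{j\theta}^{m_0}e^{\rho s(u)}du$. Subtracting $R(\theta)=0$, we get
\[
R(x^*)=\sigma(x^*)-\sigma(\theta)+O(\varepsilon)\qquad(\varepsilon\to0).
\]
In Case B, $R(x^*)=\varepsilon(x^*-\theta)+\sigma(x^*)v(\theta)$, and $v(\theta)$ has a positive limit as $\varepsilon\to0$. In either case we can fix $\varepsilon$ so that $R(x^*)<0$.

\emph{Step 2: making the violation small.}
For $x\ge\theta$ put $K(x)=\max_{[\theta,x]}(-R)$. This function is continuous and nondecreasing, with $K(\theta)=0$ and $\mu:=K(x^*)>0$. Choose $\delta>0$ with $K(\theta+\delta)+\delta\le\mu/2$, and let
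\[
I=\int_\theta^{\theta+\delta}e^{-\rho(s(x)-s(\theta))}(x-\theta)\,\frac{dx}{f(x)},\qquad 0<\eta<\min\{\mu/2,\ \rho I\}.
\]
Put $\zeta=0$ on $(0,\theta]$ and
\[
\zeta(x)=\max\bigl\{K(x)-\eta,\ \min\{K(x)+x-\theta,\ \mu/2\}\bigr\}\qquad(x>\theta).
\]
Then $\zeta$ is continuous and nondecreasing, so $\tilde c=c-\zeta$ is unimodal. The residual of $h$ for this reward is $\tilde R=R+\zeta$. It satisfies
\[
\tilde R=0\text{ on }(0,\theta],\qquad \tilde R(x)\ge x-\theta\text{ on }[\theta,\theta+\delta],\qquad \tilde R\ge-\eta\text{ on }X .
\]
Moreover, $\tilde R(x^{**})=-\eta$ at any point $x^{**}\in(\theta,x^*]$ where $R=-\mu$.

\emph{Step 3: no threshold is optimal for $\tilde c$.}
The function $h$ is bounded away from the origin. So for a trajectory bounded away from zero, \eqref{eq:mart} gives
\[
J_\rho(x_0,\pi)=h(x_0)-\int_0^\infty e^{-\rho t}\tilde R(x(t))\,dt-\sum_ie^{-\rho T_i}D(x_i).
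\]
In particular $J_\rho(\cdot,\pi_\theta)=h$. We now consider each threshold $\theta'$.
\begin{itemize}
\item If $\theta'=\theta$, start at $x^{**}$. Waiting for a short time and then following $\pi_\theta$ earns more than $h(x^{**})$.
\item If $\theta'<\theta$, start at $\theta'$. The integral vanishes, and the sum is positive by \eqref{eq:Dpos}. So $\pi_{\theta'}$ earns less than $\pi_\theta$.
\item If $\theta'>\theta$, start at $\theta$. The sum vanishes. The integral is positive if $\theta'\le\theta+\delta$, and is at least $I-\eta/\rho>0$ otherwise. Again $\pi_{\theta'}$ earns less than $\pi_\theta$.
\end{itemize}
This proves (b).

(c) Optimality follows from Propositions \ref{p:det} and \ref{p:loss}. It remains to compare the thresholds when $\nu>0$. Let $H[\varphi]$ denote the function in \eqref{eq:H} for the reward $\varphi$ and the discount rate $\rho+\nu$. It is linear in $\varphi$, vanishes for constant $\varphi$, and is nonpositive for nondecreasing $\varphi$. For $\theta$ and $U$ from Proposition \ref{p:loss},
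\[
H[c](\theta)=-\nu H[PU](\theta)\ge0 .
\]
The function $H[c]$ is negative to the left of its unique root. Hence $\theta$ is at least that root.
\end{proof}

\begin{remark}
Condition \ref{c:sigma} holds for all $\rho>0$ if and only if $\beta\le1$ and $\beta$ is nonincreasing. Indeed, necessity follows by letting $\rho\to0$, and sufficiency is immediate. So, without losses, threshold policies are optimal for all unimodal rewards and all discount rates exactly when the decrease law, written in the coordinate $s$, is concave with slope at most one.
\end{remark}

\section{Conclusion}\label{sec:con}

Without random losses, Condition \ref{c:sigma} is necessary and sufficient for a threshold policy to be discount optimal for every continuous, strictly unimodal reward. It covers the whole range from additive to multiplicative increase and every fairness parameter. In concave models with a strictly concave unimodal reward and the drift condition, the threshold structure survives Poisson losses under both criteria. The proof for losses uses that their intensity is constant and that each is at least as severe as a notification. Milder losses, and intensities that depend on the sending rate, are not covered.

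\end{document}
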